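\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\poi}{\mathrm{po}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bd}{\boldsymbol{\delta}}

\title{A Short Proof of the Linear Separability\\ of Class-wise Unlearnable Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

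\begin{abstract}
Unlearnable examples protect data by planting patterns that a model learns in place of the true features. Zhu, Yu and Gao proved that, in high dimension, adding one random sign vector per class makes a bounded dataset linearly separable with high probability. Their proof establishes two near-orthogonality properties by McDiarmid's inequality and then combines them. We show that neither property is needed. The theorem follows from one expectation, which factors over the coordinates and is computed exactly by listing four pairs of signs. The proof takes a few lines, quotes no concentration inequality, and covers every dimension and poison budget. It also lowers the bound on the failure probability from $NC(2e^{-d\epsilon^2/18}+e^{-d/32})$ to $N(C-1)\max\{e^{-d\epsilon^2/8},e^{-d/2}\}$. The results on region poisons and on adversarial training follow with no further estimate, and the certified ratio of poison budget to defense budget drops from $4$ to $3/2$.
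\end{abstract}

\section{Introduction}

Deep networks are often trained on data collected without the consent of its owners. {\em Unlearnable examples} \citep{huang} turn data poisoning into a protection: each image receives a small perturbation, and a network fitted to the perturbed images generalizes poorly. \citet{yu} found experimentally that such perturbations tend to be linearly separable, so that they offer the network a shortcut.

\citet{zhu} proved that, for random class-wise poisons, the poisoned dataset itself is linearly separable. Their main theorem (Theorem 4.1 there) concerns $N$ samples in $[0,1]^d$ with $C$ labels, where each class is shifted by an independent uniform vector in $\{-\epsilon,\epsilon\}^d$. It states that the result is linearly separable with probability at least
\begin{equation}\label{eq-old}
1-NC\left(2e^{-\frac{d\epsilon^2}{18}}+e^{-\frac{d}{32}}\right).
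\end{equation}
This theorem underlies their detection by simple networks and their criteria for the failure of adversarial training.

Their proof bounds the score of each class separately. This requires the poisons to be nearly orthogonal to the data and also to one another. We subtract the two competing scores before estimating anything. A coordinate on which the two poisons agree then cancels exactly. On any other coordinate, the true class gains a fixed amount and the image enters with a random sign. The exponential moment of the score difference is therefore an explicit product, and the theorem can be read off from it.

The paper contributes the following:
\begin{itemize}
\item A self-contained proof of \eqref{eq-old}, with better constants, whose only analytic tool is $\cosh t\le e^{t^2/2}$.
\item A reduction of the theorem on region poisons to the main theorem, valid for regions of any sizes.
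\item A short derivation of the existence of robust unlearnable examples, with a smaller poison budget.
\end{itemize}

\section{Related work}

\paragraph{Linear Separability of Poisons.}
The closest work is \citet{zhu}, which contains the only earlier proof of \eqref{eq-old} known to us. We keep their classifier, whose weights are the poisons. The same authors later analyzed watermarks for poisoned data, again through McDiarmid's inequality \citep{watermark}. Linear separability does not account for all unlearnable examples \citep{sandoval23,mi}.

\paragraph{Exponential Moments and Random Coding.}
The technique we use is classical. Bounding a probability by an exponential moment goes back to Bernstein and to \citet{chernoff}, and the bound on $\cosh$ is the simplest case of the lemma of \citet{hoeffding}. Averaging a pairwise error bound over two random codewords, one coordinate at a time, is the standard cutoff-rate calculation of communication theory. For sign vectors in Gaussian noise it gives a factor $(1+e^{-E/N_0})/2$ per coordinate \citep[Chapter 5]{wj}. Our observation is that this calculation proves the poisoning theorem. The poisons act as codewords, a fixed image acts as the noise, and the signs of the poisons supply the randomness that the image lacks.

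\paragraph{Stochastic Separation.}
Exponential moments of a single coordinate also appear in stochastic separation theorems for product distributions \citep{ggt}; see \citet{oneshot} for recent developments. Those theorems separate each point of a random sample from the remaining points. Here the data are arbitrary, and only the $C$ shifts are random.

\section{Notations and definitions}

\paragraph{Notations.}
We write $\I=[0,1]$ and $[C]=\{1,\dots,C\}$, and $\be$ is the all-ones vector. A dataset $D=\{(\bx_i,y_i)\}_{i=1}^N\subset\R^d\times[C]$ is fixed before any poison is drawn. We take $C\ge2$, since there is nothing to separate when $C=1$. For $\epsilon>0$ let
\[
\rho(\epsilon)=\frac{1+e^{-\epsilon^2/2}}{2}.
\]

\paragraph{Class-wise poisons.}
Vectors $\bv_1,\dots,\bv_C\in\R^d$ define the {\em poisoned dataset} $D^{\poi}=\{(\bx_i+\bv_{y_i},y_i)\}_{i=1}^N$, with {\em poison budget} $\max_l\|\bv_l\|_\infty$. In the {\em Random(C) poison} of budget $\epsilon$, the entries $v_{l,j}$ are independent and uniform on $\{-\epsilon,\epsilon\}$. In the {\em Region-$k$ poison} \citep{sandoval22}, the set $[d]$ is partitioned into $k$ fixed nonempty regions, and each $\bv_l$ is constant on each region. The $Ck$ constants are independent and uniform on $\{-\epsilon,\epsilon\}$.

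\paragraph{Linear separability.}
A labeled set is {\em linearly separable} if some model $\F(\bz)=W\bz+\boldsymbol{b}$ satisfies $\F(\bz)_y>\F(\bz)_l$ for all its members $(\bz,y)$ and all $l\ne y$. It is linearly separable {\em without bias} if one can take $\boldsymbol{b}=0$.

\section{Linear separability of unlearnable examples}

We state the results for data in $[-1,1]^d$, which contains $\I^d$.

\begin{theorem}\label{th-main}
Let $D\subset[-1,1]^d\times[C]$ have $N$ samples, and let $\bv_1,\dots,\bv_C$ be the Random(C) poison of any budget $\epsilon>0$. Then $\F(\bz)=\frac12[\bv_1,\dots,\bv_C]^T\bz$ separates $D^{\poi}$, except with probability at most
\begin{equation}\label{eq-new}
N(C-1)\,\rho(\epsilon)^d\;\le\;N(C-1)\max\left\{e^{-\frac{d\epsilon^2}{8}},\,e^{-\frac d2}\right\}.
\end{equation}
In particular, $D^{\poi}$ is linearly separable without bias with probability at least \eqref{eq-old}.
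\end{theorem}

\begin{theorem}\label{th-region}
For the same $D$ and the Region-$k$ poison of budget $\epsilon$, the set $D^{\poi}$ is linearly separable without bias with probability at least
\[
1-N(C-1)\,\rho(\epsilon)^k\;\ge\;1-NC\left(2e^{-\frac{k\epsilon^2}{18}}+e^{-\frac{k}{32}}\right).
\]
\end{theorem}

These statements contain Theorems 4.1 and 4.2 of \citet{zhu}. Complete proofs are in Appendices \ref{pf-main} and \ref{pf-region}.

\begin{remark}\label{rem-bias}
For data in $\I^d$, a bias improves $\rho(\epsilon)$ to $\rho(2\epsilon)$ in both theorems. Indeed, the affine map $\bz\mapsto2\bz-\be$ sends $\bx+\bv_y$ to $(2\bx-\be)+2\bv_y$, which is a point of $[-1,1]^d$ plus a poison of budget $2\epsilon$.
\end{remark}

\paragraph{Comparison with the original proof.}
The proof of \citet{zhu} has four steps.
\begin{enumerate}
\item McDiarmid's inequality bounds the probability that $\langle\bv_l,\bv_y\rangle\ge d\epsilon^2/4$.
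\item A second, two-sided application bounds the probability that $|\langle\bv_l,\bx\rangle|\ge d\epsilon^2/3$.
\item The two thresholds are chosen so that, outside these $2C-1$ events, the true score exceeds $2d\epsilon^2/3$ and all other scores stay below $7d\epsilon^2/12$.
\item The failure probabilities are added over classes and samples.
\end{enumerate}
We keep the last step and replace the first three by the single line \eqref{eq-key}. No tail bound for either inner product is proved or quoted, and there are no thresholds to balance. The martingale argument and the optimization inside McDiarmid's inequality are not needed either, because the one expectation that we use has a closed form.

\paragraph{Size of the certified budget.}
For CIFAR-10 we have $d=3072$, $N=50{,}000$ and $C=10$. Among multiples of $1/255$, the bound \eqref{eq-old} first becomes positive at $\epsilon=73/255$. The bound of Remark \ref{rem-bias} is already positive at $\epsilon=17/255$.

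\section{Poison and defense budgets under adversarial training}

Adversarial training defends against unlearnable examples when its budget is large enough \citep{tao}. To describe when it may fail, \citet{zhu} ask whether the following set is linearly separable.

\begin{definition}[Adversarial Training Set]
For a dataset $S$ and a defense budget $\eta>0$, let
\[
\B_\infty(S,\eta)=\{(\bx+\bd,y):(\bx,y)\in S,\ \|\bd\|_\infty\le\eta\}.
\]
\end{definition}

\begin{theorem}\label{th-robust}
Let $S\subset\I^d\times[C]$ have $N$ samples, and let $\eta,\epsilon>0$ with $N(C-1)\rho(2\epsilon)^d<1$. Then some class-wise poison of budget $\eta+\epsilon$ makes $\B_\infty(S^{\poi},\eta)$ linearly separable. In particular:
\begin{enumerate}
\item[(a)] if $e^{-d\eta^2/8}+e^{-d/50}\le\frac1{2NC}$, then the budget $\frac32\eta$ suffices;
\item[(b)] if $d\ge2\ln(NC)$, then the budget $\eta+\sqrt{2\ln(NC)/d}$ suffices.
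\end{enumerate}
All these conclusions hold without bias if the excess of the poison budget over $\eta$ is doubled.
\end{theorem}

The proof is in Appendix \ref{pf-robust}. It combines Theorem \ref{th-main} with an observation from Appendix A.4 of \citet{zhu}, which we prove again: enlarging a sign poison by $\eta$ offsets every perturbation of size $\eta$.

Part (a) has the hypothesis of their Theorem 6.2, which uses the budget $4\eta$ and needs another concentration estimate. They list the improvement of that bound as future work. Part (b) gives an explicit constant for the rate in their Theorem 6.3.

\section{Conclusion}

The linear separability of datasets with random class-wise poisons follows from a computation on a single coordinate. This computation replaces both near-orthogonality estimates of the original proof and gives a smaller failure probability. It is also the only probabilistic input needed for region poisons and for adversarial training.

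\paragraph{Limitations and future work.}
Our bounds treat the worst dataset in the cube, and they remain vacuous for CIFAR-10 at the usual budget $8/255$. The product in \eqref{eq-key} retains the dependence on each image, so it could be used for bounds adapted to a given dataset. We do not treat sample-wise poisons or prove matching lower bounds.

\begin{thebibliography}{99}

\bibitem[Chernoff(1952)]{chernoff}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. {\em Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Grechuk et~al.(2021)]{ggt}
B.~Grechuk, A.~N. Gorban, and I.~Y. Tyukin. General stochastic separation theorems with optimal bounds. {\em Neural Networks}, 138:33--56, 2021.

\bibitem[Grechuk et~al.(2026)]{oneshot}
B.~Grechuk, A.~N. Gorban, E.~Mirkes, and I.~Y. Tyukin. One-shot separation theorems. arXiv:2612.31976, 2026.

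\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Huang et~al.(2021)]{huang}
H.~Huang, X.~Ma, S.~M. Erfani, J.~Bailey, and Y.~Wang. Unlearnable examples: Making personal data unexploitable. In {\em ICLR}, 2021.

\bibitem[Sandoval-Segura et~al.(2022)]{sandoval22}
P.~Sandoval-Segura et~al. Poisons that are learned faster are more effective. In {\em CVPR Workshops}, 2022.

\bibitem[Sandoval-Segura et~al.(2023)]{sandoval23}
P.~Sandoval-Segura et~al. What can we learn from unlearnable datasets? arXiv:2305.19254, 2023.

\bibitem[Tao et~al.(2021)]{tao}
L.~Tao, L.~Feng, J.~Yi, S.-J. Huang, and S.~Chen. Better safe than sorry: Preventing delusive adversaries with adversarial training. In {\em NeurIPS}, 2021.

\bibitem[Wozencraft and Jacobs(1965)]{wj}
J.~M. Wozencraft and I.~M. Jacobs. {\em Principles of Communication Engineering}. Wiley, 1965.

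\bibitem[Yu et~al.(2022)]{yu}
D.~Yu, H.~Zhang, W.~Chen, J.~Yin, and T.-Y. Liu. Availability attacks create shortcuts. In {\em KDD}, 2022. arXiv:2111.00898.

\bibitem[Zhu et~al.(2023)]{zhu}
Y.~Zhu, L.~Yu, and X.-S. Gao. Detection and defense of unlearnable examples. arXiv:2312.08898, 2023. Also in {\em AAAI}, 2024.

\bibitem[Zhu et~al.(2025)]{watermark}
Y.~Zhu, L.~Yu, and X.-S. Gao. Provable watermarking for data poisoning attacks. arXiv:2510.09210, 2025.

\bibitem[Zhu et~al.(2026)]{mi}
Y.~Zhu, Y.~Miao, Y.~Dong, and X.-S. Gao. Why do unlearnable examples work: A novel perspective of mutual information. In {\em ICLR}, 2026. arXiv:2603.03725.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th-main}}\label{pf-main}

We use $\cosh t\le e^{t^2/2}$, which holds term by term in the Taylor series because $(2m)!\ge2^m m!$.

\begin{proof}
Fix a sample $(\bx,y)$ and a label $l\ne y$. The wrong score minus the true score is
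\[
Z=\F(\bx+\bv_y)_l-\F(\bx+\bv_y)_y=\sum_{j=1}^d\tfrac12(v_{l,j}-v_{y,j})(x_j+v_{y,j}).
\]
The summands are independent. The four equally likely values of $(v_{l,j},v_{y,j})$ make the $j$-th summand equal to $0$, $0$, $-\epsilon^2+\epsilon x_j$ and $-\epsilon^2-\epsilon x_j$. Since $|x_j|\le1$ gives $\cosh(\epsilon x_j)\le e^{\epsilon^2/2}$, we have
\begin{equation}\label{eq-key}
\Prob(Z\ge0)\;\le\;\E\,e^{Z}\;=\;\prod_{j=1}^d\frac{1+e^{-\epsilon^2}\cosh(\epsilon x_j)}{2}\;\le\;\rho(\epsilon)^d.
\end{equation}
Summing over the $N(C-1)$ choices of sample and label bounds the failure probability by $N(C-1)\rho(\epsilon)^d$.

For the inequality in \eqref{eq-new}, if $\epsilon\le2$ then
\[
\rho(\epsilon)=e^{-\epsilon^2/4}\cosh(\epsilon^2/4)\le e^{-\epsilon^2/4+\epsilon^4/32}\le e^{-\epsilon^2/8},
\]
and if $\epsilon>2$ then $\rho(\epsilon)\le\rho(2)\le e^{-1/2}$. The bound \eqref{eq-old} follows because $8\le18$ and $2\le32$.
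\end{proof}

\subsection{Proof of Theorem \ref{th-region}}\label{pf-region}

\begin{proof}
Keep one coordinate from each region. On these coordinates the data lie in $[-1,1]^k$ and the poison is a Random(C) poison. Apply Theorem \ref{th-main} in dimension $k$, and give weight zero to all other coordinates.
\end{proof}

\subsection{Proof of Theorem \ref{th-robust}}\label{pf-robust}

\begin{proof}
By Theorem \ref{th-main} and Remark \ref{rem-bias}, there are $\bs_1,\dots,\bs_C\in\{-1,1\}^d$ such that $\F(\bz)=[\bs_1,\dots,\bs_C]^T(\bz-\be/2)$ separates $\{(\bx_i+\epsilon\bs_{y_i},y_i)\}_{i=1}^N$. Take the poisons $(\epsilon+\eta)\bs_l$. A point of $\B_\infty(S^{\poi},\eta)$ with label $y$ has the form $(\bx+\epsilon\bs_y)+(\eta\bs_y+\bd)$, where $(\bx,y)\in S$ and $\|\bd\|_\infty\le\eta$. For $l\neq y$, the difference $\F_y-\F_l$ is positive at $\bx+\epsilon\bs_y$. Adding $\eta\bs_y+\bd$ changes it by
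\[
\langle\bs_y-\bs_l,\ \eta\bs_y+\bd\rangle=\sum_{j:\,s_{l,j}\ne s_{y,j}}2(\eta+s_{y,j}\delta_j)\ge0.
\]
Hence $\F$ separates $\B_\infty(S^{\poi},\eta)$.

For (a), take $\epsilon=\eta/2$. By \eqref{eq-new} and the hypothesis, $N(C-1)\rho(\eta)^d\le1/2$.

For (b), take $\epsilon=\sqrt{2\ln(NC)/d}\le1$. By \eqref{eq-new}, $N(C-1)\rho(2\epsilon)^d\le N(C-1)e^{-d\epsilon^2/2}=(C-1)/C<1$.

To avoid the bias, apply Theorem \ref{th-main} directly to $S$ with budget $2\epsilon$. The same argument then works with $\F(\bz)=[\bs_1,\dots,\bs_C]^T\bz$ and the poisons $(2\epsilon+\eta)\bs_l$.
\end{proof}

\end{document}
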